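# SHARP BOUNDS FOR ε-EQUILIBRIA IN AN ELECTRICITY MARKET WITH STEP FUNCTION OFFERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies pure ε-equilibria of a uniform price electricity market in which each of $n\ge2$ generators offers its capacity in at most $K$ steps, at freely chosen prices. Demand is inelastic, with a positive smooth density up to total capacity. Costs are smooth and convex, and marginal costs lie strictly between the price floor and the price cap. For uncontracted generators, which need not be identical, we show that ε must be at least of order $1/K$. For identical generators, with or without hedging contracts, we show that the smallest ε is $(\gamma_n+o(1))\Lambda^2/K$. Here $\Lambda$ is an explicit integral along the supply function equilibrium, and $\gamma_n$ is the value of a scheduling problem. We prove that $\gamma_2=1/2$ and $\gamma_n=1-9/(8n)+O(n^{-2})$, and we determine every $\gamma_n$ to within 2.5%. For identical generators and large $K$, we also find a range of ε in which ε-equilibria exist but cannot be reached by repeated, nearly exact best replies.

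**Key words.** electricity markets, step function offers, undercutting, ε-equilibrium, supply function equilibrium

**AMS subject classifications.** 91B26, 91A10, 49K30

## 1. Introduction.

A generator in a wholesale electricity market usually has to divide its capacity into a limited number of steps and name a price for each. The cheapest steps are dispatched until demand is met, and all dispatched power is paid the price of the last step used. The standard model of such a market, the supply function equilibrium of Klemperer and Meyer [11], replaces the steps by smooth curves. It is therefore important to know how much of the equilibrium property survives when the steps are put back.

For one generator facing smooth rivals, little is lost. The cost of being confined to $K$ steps is typically of order $1/K^2$ (see Kastl [10]). The position changes when the rivals also use steps, because each of their prices can be undercut. Von der Fehr and Harbord [15] showed that this can rule out an exact equilibrium in pure strategies.

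Anderson and Xu [6] solved the problem of a single generator in this environment. They extended the market distribution function model of Anderson and Philpott [3] to allow discontinuities, and constructed ε-optimal offers by undercutting and, for a contracted generator, overcutting. They ended by asking about the existence of a step function ε-equilibrium. They also suggested that one might be reached by repeated adjustment, with each generator moving only when it gains at least ε. For a single generator their ε can be made arbitrarily small. We ask how small it can be made for all generators at once.

Earlier work approaches this question from several sides. Anderson and Philpott [2] bound the loss from approximating both a generator's own supply function and those of its rivals. Anderson and Xu [4] and Holmberg, Newbery, and Ralph [9] study equilibria when prices are restricted to a finite set, which excludes arbitrarily small undercutting; [9] gives conditions for convergence to the supply function equilibrium. Anderson and Holmberg [1] quantify price instability in a Bayesian model with private costs. As far as we know, no lower bound on ε in terms of $K$ has been given when both prices and step sizes are free.

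We consider inelastic demand with a positive density over the whole range of capacity, and convex costs. The precise conditions are Assumptions 2.1 and 2.2. Let $\varepsilon^*(K)$ be the infimum of those ε for which a pure $K$-step ε-equilibrium exists. Without contracts, we prove that $\liminf K\varepsilon^*(K)>0$, whatever the differences between the generators. For $n$ identical generators of capacity $\bar q$, with any common contract quantity, we prove that

$$\lim_{K\to\infty}K\varepsilon^*(K)=\gamma_n\Lambda^2,\qquad \Lambda=\int_0^{\bar q}\sqrt{f(nq)\,|P^*(q)-C'(q)|}\;dq. \tag{1.1}$$

Here $f$ is the demand density, $C$ is the cost function, and $P^*$ is the smooth equilibrium offer. The lower bound covers all profiles, symmetric or not, and uses only deviations with at most $K$ steps. The upper bound holds against deviations of any shape. Neither depends on how dispatch is shared at tied prices.

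The constant $\gamma_n$ measures how well the steps of $n$ generators can be interleaved. In the scheduling problem that defines it, taking turns with equal steps has value $1-1/n$. This is optimal for $n=2$, but for every $n\ge3$ an uneven pattern of period $2n-1$ does better. For $n\ge3$ we obtain close bounds on $\gamma_n$, though not its exact value.

The paper is arranged as follows. We first express profit in a form suited to undercutting (section 2). We then derive necessary conditions for limits of ε-equilibria, and from them the general lower bound (section 3). Next we analyze the scheduling problem (section 4), and use it to prove the two halves of (1.1) and a consequence for the adjustment process (sections 5 and 6). An example and a discussion follow (sections 7 and 8).

## 2. Problem formulation.

**2.1. Offers and sharing rules.** There are $n\ge2$ generators, and prices lie in $[0,p_M]$. Generator $i$ has capacity $\bar q_i>0$, cost function $C_i$, and a two-way contract for a quantity $Q_i\in[0,\bar q_i]$. Up to a constant, its profit from dispatch $q$ at clearing price $p$ is

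$$R_i(q,p)=p(q-Q_i)-C_i(q).$$

Let $\bar x=\sum_i\bar q_i$. If demand exceeds $\bar x$, all capacity is dispatched at $p_M$. The offers have no effect in this event, so we omit it from expected profits. The following two assumptions hold throughout.

*Assumption* 2.1 (costs and demand). Each $C_i$ is convex and continuously differentiable, with $0<C_i'<p_M$ on $[0,\bar q_i]$. Demand is a nonnegative random variable that does not depend on price. On $[0,\bar x]$ it has a positive, continuously differentiable density $f$.

An *offer* is a nondecreasing function $P_i:[0,\bar q_i]\to[0,p_M]$, giving the price asked for each unit of capacity. It is a *$K$-step offer* if it takes at most $K$ values. Units are dispatched in order of price.

*Assumption* 2.2 (sharing). The division of dispatch at a tied price depends only on that price, the quantities offered at it, and the amount to be divided. Each share is nondecreasing in that amount.

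Proportional sharing and fixed priorities both satisfy this assumption.

DEFINITION 2.3. *In a profile of $K$-step offers, the regret $\rho_i$ is the supremum of the gains in expected profit that generator $i$ can obtain by changing to another $K$-step offer. The profile is an ε-equilibrium if $\max_i\rho_i\le\varepsilon$. We write $\varepsilon^*(K)$ for the infimum of $\max_i\rho_i$ over all such profiles.*

**2.2. Expected profit.** Let $T=p_M+\bar x$. A *path* is a vector $(p,q_1,\dots,q_n)$ of nondecreasing functions on $[0,T]$, running from zero to $(p_M,\bar q_1,\dots,\bar q_n)$, such that

$$p(t)+x(t)=t,\qquad\text{where } x=\sum_iq_i.$$

Its components are 1-Lipschitz. A profile of offers determines a path: follow the clearing price and the dispatch quantities as demand increases, and fill in the jumps in price.

Put $b_i=x-q_i$. The point $(b_i,p)$ traces the combined offer curve of the rivals of $i$, and this curve does not depend on the offer of $i$. Define

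$$W_i(q,t)=\int_0^t f(q+b_i(s))\big[(q-Q_i)p'(s)-(p(s)-C_i'(q))b_i'(s)\big]\,ds. \tag{2.1}$$

This is a line integral along the rivals' curve, so it depends on $t$ only through $(b_i(t),p(t))$. It is the value of placing unit $q$ at that point of the rivals' curve. The next lemma is a form of the Green's theorem identities in [3] and [6, Lemma 2.10].

LEMMA 2.4. *Up to a term that does not depend on its own offer, the expected profit of generator $i$ is*

$$v_i=\int_0^TW_i(q_i(t),t)\,dq_i(t).$$

*Proof.* The expected profit is $\int R_i(q_i,p)f(x)\,dx(t)$. Let

$$F(q,t)=\int_0^tR_i(q,p(s))f(q+b_i(s))\,db_i(s).$$

Differentiating in $q$ and integrating by parts gives

$$F_q(q,t)=R_i(q,p(t))f(q+b_i(t))-R_i(q,0)f(q)-W_i(q,t).$$

Integrating the derivative of $F(q_i(t),t)$ over $[0,T]$ now shows that the expected profit equals $v_i+F(\bar q_i,T)+\int_0^{\bar q_i}R_i(q,0)f(q)\,dq$. ∎

It follows that no deviation, of any shape, gains more than

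$$\bar\rho_i=\int_0^T\Big[\max_sW_i(q_i(t),s)-W_i(q_i(t),t)\Big]dq_i(t). \tag{2.2}$$

If paths converge uniformly, then the functions $W_i$ converge uniformly and the measures $dq_i$ converge weakly. Thus $v_i$ and $\bar\rho_i$ are continuous functions of the path.

**2.3. Undercutting and overcutting.** For $0<\pi\le p_M$, let $t_\pi$ be the first time at which $p(t)=\pi$. The map $\pi\mapsto t_\pi$ is left-continuous.

LEMMA 2.5. *Consider a profile of $K$-step offers, and let $0<\pi_0<\pi_1\le p_M$. Let $\varphi$ be a nondecreasing map from the step prices in $[\pi_0,\pi_1)$ into $[\pi_0,\pi_1]$. Then*

$$\rho_i\ge\int_{t_{\pi_0}}^{t_{\pi_1}}\big[W_i(q_i(t),t_{\varphi(p(t))})-W_i(q_i(t),t)\big]\,dq_i(t).$$

*Proof.* Move each step of generator $i$ with price $\pi\in[\pi_0,\pi_1)$ to the price $\varphi(\pi)-\delta$. For small $\delta>0$ this gives a $K$-step offer in which no moved step is tied with a rival. By Assumption 2.2 the other units keep their places on the rivals' curve. Apply Lemma 2.4 and let $\delta\downarrow0$. ∎

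Overcutting can be handled by a symmetry. Replace $t,p,q_i,Q_i$ by $T-t$, $p_M-p$, $\bar q_i-q_i$, $\bar q_i-Q_i$. Replace $C_i'(\cdot)$ by $p_M-C_i'(\bar q_i-\cdot)$ and $f(\cdot)$ by $f(\bar x-\cdot)$. Profits change only by constants, and our assumptions are preserved. We call this *reflection*. It exchanges the units above the contract quantity with those below it.

Deviations as in Lemma 2.5, or their reflections, can be combined if their closed price intervals are disjoint. By Lemma 2.4 the gains then add.

## 3. Necessary conditions for approximate equilibrium.

Consider a sequence of $K$-step profiles with $K\to\infty$ and $\max_i\rho_i\to0$. By the Arzelà–Ascoli theorem, a subsequence of their paths converges uniformly. We call any such limit a *limit path*. It may resolve ties in its own way, as do the limits of Simon and Zame [14]. Write $m_i=p-C_i'(q_i)$ for the margin of generator $i$ along a path.

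LEMMA 3.1 (first order conditions). *On a limit path there are Lipschitz functions $Y_i\ge0$ such that $Y_i=0$ on the support of $dq_i$ and, almost everywhere,*

$$Y_i'=f(x)\big[m_ib_i'-(q_i-Q_i)p'\big]. \tag{3.1}$$

*Proof.* We first show that on the limit path

$$\int_0^{\bar q_i}W_i(q,\tau(q))\,dq\le v_i \tag{3.2}$$

for every nondecreasing $\tau:[0,\bar q_i]\to[0,T]$.

Let $P$ be an offer with finitely many values $\pi\in(0,p_M)$, each attained by the limit $p$ at only one time. This excludes only countably many prices. For large $K$, generator $i$ may deviate to $P-\delta$ with $\delta$ arbitrarily small, and the times $t_\pi$ converge along the subsequence. Hence (3.2) holds for $\tau(q)=t_{P(q)}$. By approximation from below, the same is true for every offer $P$ with values in a compact subset of $(0,p_M)$.

For general $\tau$, we undercut and overcut as in [6], taking

$$P(q)=(1-\delta)p(\tau(q))+\delta C_i'(q).$$

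Fix $q$, put $\pi=p(\tau(q))$, and consider the interval $p^{-1}(\pi)$. As $\delta\downarrow0$, $t_{P(q)}$ tends to its left end if $\pi\ge C_i'(q)$, and to its right end otherwise. By (2.1), that end maximizes $W_i(q,\cdot)$ on the interval. Bounded convergence gives (3.2).

Writing $r$ for the generalized inverse of $\tau$, we see that $r=q_i$ maximizes

$$\int_0^T\int_{r(t)}^{\bar q_i}\partial_tW_i(q,t)\,dq\,dt$$

over nondecreasing $r:[0,T]\to[0,\bar q_i]$. Define $Y_i$ by (3.1) and the condition $\min Y_i=0$. Take $r=(1-\delta)q_i+\delta\bar q_i\mathbf 1_{[s,T]}$ and differentiate at $\delta=0$. After integration by parts this gives $\int Y_i\,dq_i\le\bar q_iY_i(s)$. Choosing $s$ with $Y_i(s)=0$ completes the proof. ∎

**3.1. Generators that need not be identical.** We can now obtain the order of the lower bound. The idea is that the price must climb to the cap in at most $nK$ jumps, and the steps just before a jump would gain by moving up.

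THEOREM 3.2. *Under Assumptions 2.1 and 2.2, if $Q_i=0$ for all $i$, then $\liminf_{K\to\infty}K\varepsilon^*(K)>0$.*

*Proof.* Otherwise there is a sequence of profiles with $K\to\infty$ and $K\sum_i\rho_i\to0$ whose paths converge. We need two facts about the limit.

First, $x$ is strictly increasing once it is positive. Suppose instead that $x$ is constant and positive on a maximal interval $[t',t'']$ with $t'<t''$. Some $j$ has $q_j(t')>0$ and $t'$ in the support of $dq_j$. Then $Y_j(t')=0$ and $Y_j'=-f(x)q_j<0$ on $(t',t'')$, which is impossible.

Second, every generator begins to supply below the cap. Let $s$ be the last time with $q_i=0$, so that $Y_i(s)=0$, and suppose $p(s)=p_M$. If $x(s)>0$, then just before $s$ we have $Y_i'=f(x)m_ix'$, with $m_i>0$ and $x$ strictly increasing. This gives $Y_i(s)>0$. If $x(s)=0$, choose $j$ with $T$ in the support of $dq_j$. Then $0=Y_j(T)\ge\int_s^Tf(x)m_j\,db_j>0$. Both cases are contradictory.

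We can therefore fix $\pi_0<\pi_1<p_M$ and $\eta>0$ so that, for all large $K$ in the sequence:

- $\pi_0-C_i'(\bar q_i)\ge\eta$ for every $i$;
- every generator offers at least $\eta$ at prices below $\pi_0$;
- a total of at least $\eta$ is offered at prices in $[\pi_0,\pi_1]$.

Take one of these profiles. Let $p^1<\dots<p^L$ be its step prices in $[\pi_0,p_M)$, so that $L\le nK$, and put $p^{L+1}=p_M$. Let $a_{il}$ be the quantity that $i$ offers at $p^l$. Define

$$a_l=\sum_ia_{il},\qquad E=\sum_l\sum_{i<j}a_{il}a_{jl},\qquad \alpha=\eta\min f,\qquad \beta=p_M\max f.$$

If $[s,s']$ is the time interval on which $p=p^l$, the product rule gives

$$\sum_i\int_s^{s'}(b_i(t)-b_i(s))\,dq_i(t)=\sum_{i<j}a_{il}a_{jl}. \tag{3.3}$$

Hence Lemma 2.5, with $\varphi$ the identity, shows that $\sum_i\rho_i\ge\alpha E$.

Next put

$$y_l=\max_{k>l}\big[\alpha(p^k-p^l)-\beta(a_{l+1}+\dots+a_{k-1})\big],$$

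and let $\varphi(p^l)=p^k$ for the least maximizing $k$. This map is nondecreasing, since the function of $k$ being maximized depends on $l$ only through an additive constant. Under this map, each unit that $i$ offers at $p^l$ gains at least $y_l-\beta(a_l-a_{il})$. So $\sum_i\rho_i\ge\sum_la_ly_l-2\beta E$, and therefore

$$\sum_la_ly_l\le(1+2\beta/\alpha)\sum_i\rho_i. \tag{3.4}$$

Let $u_l=\min(y_l,\beta a_l)$. We have $y_L=\alpha(p_M-p^L)$, and $y_l=\alpha(p^{l+1}-p^l)+y_{l+1}-u_{l+1}$ for $l<L$. Thus

$$y_l+u_{l+1}+\dots+u_L=\alpha(p_M-p^l).$$

If $u_l=y_l$ for some $p^l\le\pi_1$, then $\sum u_l\ge\alpha(p_M-\pi_1)$. Otherwise $\sum u_l\ge\beta\eta$. In either case $\sum u_l$ is bounded away from zero, and

$$\sum_la_ly_l\ge\frac1\beta\sum_lu_l^2\ge\frac{(\sum_l u_l)^2}{\beta nK}.$$

With (3.4), this contradicts $K\sum_i\rho_i\to0$. ∎

**3.2. Identical generators.** From now on all generators have the same capacity $\bar q$, cost $C$, and contract quantity $Q$. For $Q<q\le\bar q$, define

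$$P^*(q)=(q-Q)^{n-1}\left[\frac{p_M}{(\bar q-Q)^{n-1}}+(n-1)\int_q^{\bar q}\frac{C'(s)}{(s-Q)^n}\,ds\right].$$

Put $P^*(Q)=C'(Q)$, and define $P^*$ below $Q$ by reflection. This is the familiar symmetric equilibrium; see [13, 2, 5, 8].

Let $m(q)=P^*(q)-C'(q)$. For $q>Q$, the value $P^*(q)$ is a weighted average of $p_M$ and the values $C'(s)$ for $s\ge q$, so $m(q)>0$. As $q\downarrow Q$ the weight concentrates at $Q$, so $P^*$ is continuous. Moreover

$$(q-Q)P^{*\prime}(q)=(n-1)m(q)\qquad(q\ne Q), \tag{3.5}$$

so $P^*$ is strictly increasing. Let $S$ be its inverse, extended by constants to $[0,p_M]$. Put

$$w(q)=f(nq)|m(q)|,\qquad \Lambda=\int_0^{\bar q}\sqrt{w(q)}\,dq.$$

Holmberg [8] proved uniqueness of the supply function equilibrium for identical uncontracted generators with capacity limits and a price cap. We need a version for limit paths, which are not known in advance to be smooth.

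LEMMA 3.3. *For identical generators, if $K\to\infty$ and $\max_i\rho_i\to0$, then $q_i(t)-S(p(t))\to0$ uniformly in $t$ for each $i$.*

*Proof.* It suffices to show that $q_i=S(p)$ on every limit path.

We claim that $q_i(t)>Q$ implies $m_i(t)>0$. Let $t_0$ be the first time at which $q_i$ takes the value $q_i(t)$. Then $Y_i(t_0)=0$ and $m_i(t)\ge m_i(t_0)$. Suppose that $m_i(t_0)\le0$, and let $t_1<T$ be the last time with $p=p(t_0)$. Since $m_i(s)\le p(s)-p(t_0)$ for $s\ge t_0$, (3.1) gives, for $s>t_1$,

$$Y_i(s)\le(p(s)-p(t_0))\big[(b_i(s)-b_i(t_1))\max f-(q_i(t_0)-Q)\min f\big].$$

This is negative for $s$ close to $t_1$, which proves the claim. By reflection, $q_i<Q$ implies $m_i<0$. Hence at a time $t_*$ with $p(t_*)=C'(Q)$, all the $q_i$ equal $Q$. By reflection again we need only treat $t\ge t_*$, and we may assume $Q<\bar q$.

Let $\Delta=q_1-q_2$, which vanishes at $t_*$ and at $T$. Where $\Delta>0$ we have $0<m_1\le m_2$, and so

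$$(Y_2-Y_1)'=f(x)\big[m_2b_2'-m_1b_1'+\Delta\, p'\big]\ge f(x)m_1\Delta'. \tag{3.6}$$

Suppose that $\Delta>0$ and $Y_2>Y_1$ at some time. While both inequalities hold, $Y_2>0$ and so $q_2$ is constant. Then $\Delta$ is nondecreasing, and by (3.6) so is $Y_2-Y_1$. Both inequalities therefore persist until $T$, contradicting $\Delta(T)=0$.

Thus $Y_2\le Y_1$ wherever $\Delta>0$. At almost every time with $\Delta>0$ and $\Delta'>0$, we have $q_1'>0$, and hence $Y_1=Y_2=0$ and $Y_1'=Y_2'=0$. By (3.6), such times form a null set. It follows that $\Delta\le0$, and by symmetry all the $q_i$ equal a common function $q$.

Let $t_2$ be the last time with $q=Q$, so that $Y_1(t_2)=0$. After $t_2$, wherever $Y_1>0$ we have $q'=0$ and so $Y_1'\le0$. Hence $Y_1=0$ on $[t_2,T]$. Comparing (3.1) with (3.5) shows that $(p-P^*(q))/(q-Q)^{n-1}$ is constant on $(t_2,T]$. It vanishes at $T$, so $p=P^*(q)$ there. Letting $t\downarrow t_2$ gives $t_2=t_*$. ∎

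## 4. Interleaving the steps.

Near the smooth equilibrium, the regret on a step will turn out to be governed by its size multiplied by the distance by which its owner trails the leading generator. This leads to the following scheduling problem.

There are $n$ real *positions* $z_1,\dots,z_n$. A *round* increases each $z_i$ by some $a_i\ge0$, at cost

$$\sum_ia_i\big(\max_jz_j-z_i\big)+\sum_{i<j}a_ia_j, \tag{4.1}$$

where the positions are those before the round. Each positive $a_i$ counts as one *step*.

For a periodic nonnegative sequence $g=(g_k)$, let

$$A_k=g_k+\dots+g_{k+n-2},\qquad B_k=g_k+\dots+g_{k+n-1}.$$

Write $\langle\cdot\rangle$ for the average over a period, and define

$$\gamma_n=\frac1{n^2}\inf\big\{\langle A_kB_k\rangle:\ g\ge0\text{ periodic},\ \langle g_k\rangle=1\big\}. \tag{4.2}$$

LEMMA 4.1. *Suppose that a schedule has $N$ steps in $L$ rounds, and that its smallest final position exceeds its largest initial position by $D>0$. Then its cost is at least*

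$$\max\left\{\frac{\gamma_nn^2D^2}{N},\ \frac{n(n-1)D^2}{2L}\right\}.$$

*Proof.* Translate so that the largest initial position is $0$, and truncate all positions to $[0,D]$. No term of (4.1) increases. So we may assume that all positions start at $0$ and finish at $D$.

For the second bound, let $\bar z$ be the mean position and let $V=\frac12\sum_i(z_i-\bar z)^2$. Replacing the maximum in (4.1) by $\bar z$ shows that a round costs at least $\frac{n-1}{2n}(\sum_ia_i)^2$ minus the increase in $V$. Since $V$ is zero at both ends and the increments total $nD$, the Cauchy–Schwarz inequality gives the result.

For the first bound, make the steps of each round one at a time, which does not increase the cost. We allow steps of length zero in what follows. Suppose that consecutive steps go from $l$ to $r$ and from $l'$ to $r'$, with $r'<r$. They must have different owners. Let $M$ be the largest position before the first of them.

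- If $r'\le M$, reverse their order. Neither cost increases.
- If $r'>M$, replace them by steps from $l$ to $r'$ and from $l'$ to $r$, and exchange the two owners' labels thereafter. The first cost does not increase, and the second is still $(r-l')(r'-l')$.

Each operation transposes two adjacent end points that were out of order. After finitely many operations, the end points satisfy $r_1\le\dots\le r_N$, and the last $n$ of them equal $D$. Put $r_k=0$ for $k\le0$.

The largest position before step $k$ is now $r_{k-1}$. The starting points $l_1,\dots,l_N$ are a permutation of $r_{1-n},\dots,r_{N-n}$. By the rearrangement inequality, the cost satisfies

$$\sum_{k=1}^N(r_k-l_k)(r_{k-1}-l_k)\ge\sum_{k=1}^N(r_k-r_{k-n})(r_{k-1}-r_{k-n}).$$

Extend $g_k=r_k-r_{k-1}$, $1\le k\le N$, periodically. The last $n-1$ terms of a period vanish, so the right-hand side equals $N\langle A_kB_k\rangle$. Since $\langle g_k\rangle=D/N$, (4.2) gives the result. ∎

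The constant sequence $g$ corresponds to equal steps taken in rotation, and gives the value $1-1/n$. The next theorem shows how much better one can do.

THEOREM 4.2. *We have $\gamma_2=1/2$. For $n\ge3$,*

$$1-\frac1n-\frac{n^2-3n+3}{n^2(8n-11)}\ \le\ \gamma_n\ \le\ 1-\frac1n-\frac{(n-2)^2}{n^2(8n-13)}. \tag{4.3}$$

*The two bounds differ by less than 2.5%, and $\gamma_n=1-9/(8n)+O(n^{-2})$.*

*Proof.* For $n=2$ we have $\langle A_kB_k\rangle=\frac12\langle(g_k+g_{k+1})^2\rangle\ge2$, with equality for constant $g$.

For the upper bound, take period $2n-1$, with

$$g_0=u=4n-7,\qquad g_{n-1}=g_n=v=2n-3,$$

and all other terms of the period zero. Over a period, $\sum g_k=8n-13$ and

$$\sum A_kB_k=(n-1)u^2+2uv+(4n-5)v^2=(4n^2-9n+4)(8n-13).$$

Normalizing $g$ gives the upper bound.

For the lower bound, let $\langle g_k\rangle=1$, fix $c>0$, and put $\alpha_k=c-A_k$ and $\beta_k=B_k-c$. In the sequence $\dots,\alpha_k,\beta_k,\alpha_{k+1},\dots$, adjacent terms have nonnegative sums, because

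$$\alpha_k+\beta_k=g_{k+n-1},\qquad \beta_k+\alpha_{k+1}=g_k.$$

Squaring and averaging these identities shows that $\langle\alpha_k\beta_k\rangle=\langle\beta_k\alpha_{k+1}\rangle$. Call this number $F$. Then

$$\langle A_kB_k\rangle=(2n-1)c-c^2-F. \tag{4.4}$$

The block $\alpha_k,\beta_k,\dots,\alpha_{k+n-1}$ has sum $c$. We claim that, summing over its adjacent pairs $(s,t)$,

$$\sum s^+t^+\le\tfrac14\big(c+\alpha_k^-+\alpha_{k+n-1}^-\big)^2, \tag{4.5}$$

where $s^\pm=\max(\pm s,0)$. To see this, first delete any negative end term, so that the total becomes the expression in parentheses. Then repeatedly replace a negative term and its two neighbors by their sum. This sum is at least as large as either neighbor. So adjacent sums stay nonnegative, and the left-hand side of (4.5) does not decrease. When no negative terms remain, the left-hand side is at most the sum of the odd-numbered terms multiplied by the sum of the even-numbered terms. This gives (4.5). The last step is the simplest case of the Motzkin–Straus inequality [12].

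If $s+t\ge0$, then $st\le s^+t^+-(s^-)^2-(t^-)^2$. Let $\eta^2=\langle(\alpha_k^-)^2\rangle$, with $\eta\ge0$. Each of the $2(n-1)$ pairs in a block contains one $\alpha$ term. Averaging (4.5) over $k$ and using Minkowski's inequality therefore gives

$$2(n-1)F\le\tfrac14(c+2\eta)^2-2(n-1)\eta^2\le\frac{(n-1)c^2}{2(2n-3)}.$$

Substituting in (4.4) and maximizing over $c$, we obtain

$$\langle A_kB_k\rangle\ge\frac{(2n-1)^2(2n-3)}{8n-11},$$

which is the lower bound in (4.3).

Finally, multiply both bounds by $n^2$. For $n\ge3$ the lower one is at least $75/13$, and their difference is $(6n^2-13n+5)/((8n-11)(8n-13))\le1/7$. The remaining statements follow. ∎

## 5. The sharp lower bound.

We now show that the total regret of any profile is bounded below by the cost of a schedule. The difficulty is that Lemma 3.3 gives no rate of convergence, whereas regret is generated on the scale $1/K$. We deal with this by subtracting a slowly varying envelope from the deviation of each rivals' curve from equilibrium.

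THEOREM 5.1. *Suppose that Assumptions 2.1 and 2.2 hold and the generators are identical. Every sequence of $K$-step profiles with $K\to\infty$ satisfies*

$$\liminf\ \frac Kn\sum_i\rho_i\ge\gamma_n\Lambda^2.$$

*If each profile uses at most $K$ different prices in total, then $\gamma_n$ can be replaced by $(n-1)/2$.*

*Proof.* Passing to a subsequence, we may assume that $K\sum_i\rho_i$ is bounded, so Lemma 3.3 applies. We first treat the units above $Q$, if there are any.

Fix $Q<q^0<q^1<\bar q$ and a small $\theta>0$. Put

$$\pi_0=P^*(q^0),\qquad \pi_1=P^*(q^1),\qquad I=[t_{\pi_0},t_{\pi_1}].$$

Below, $o(1)$ refers to $K\to\infty$ with $\theta$ fixed. The $O(\cdot)$ estimates hold for all sufficiently large $K$, with constants independent of $\theta$.

*Step 1: a deviation.* Let $\sigma=(n-1)S$ and $U_i=b_i-\sigma(p)$. For $\pi\in[\pi_0,\pi_1]$ and $t\in I$, define

$$H_i(\pi)=\min_{s\in I}\big\{U_i(s)+\theta|\sigma(p(s))-\sigma(\pi)|\big\},\qquad y_i(t)=U_i(t)-H_i(p(t))\ge0.$$

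By Lemma 3.3, $U_i$ and $H_i$ tend to zero uniformly. Also, $H_i$ is $\theta$-Lipschitz as a function of $\sigma(\pi)$.

Since $U_i$ is nondecreasing while $p$ is constant, the earliest minimizer has the form $t_{\varphi(\pi)}$. The map $\varphi$ is nondecreasing, because for $\pi<\pi'$ the difference $|\sigma(p(s))-\sigma(\pi')|-|\sigma(p(s))-\sigma(\pi)|$ is nonincreasing in $s$.

Take $t\in I$ and let $\hat t=t_{\varphi(p(t))}$. Write $\Delta\sigma$ and $\Delta b_i$ for the changes between $t$ and $\hat t$, and put

$$G=U_i(t)-U_i(\hat t)=y_i(t)+\theta|\Delta\sigma|.$$

Then $|\Delta\sigma|\le G/\theta$ and $|\Delta b_i|\le G+G/\theta$, and $G\to0$ uniformly.

By (3.5), $\sigma'=(S-Q)/m(S)$, which is continuous and positive on $[\pi_0,\pi_1]$. Let $q=q_i(t)$. Between $t$ and $\hat t$, both

$$f(q+b_i)\frac{q-Q}{\sigma'(p)}\qquad\text{and}\qquad f(q+b_i)(p-C'(q))$$

therefore equal $w(S(p(t)))+o(1)$, uniformly. It follows from (2.1) that

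$$W_i(q,\hat t)-W_i(q,t)=\big(w(S(p(t)))+o(1)\big)G.$$

Since $w$ is bounded away from zero on $[q^0,q^1]$, Lemma 2.5 gives

$$\rho_i\ge(1-o(1))\int_Iw(S(p))\,y_i\,dq_i. \tag{5.1}$$

*Step 2: reduction to schedules.* Divide $[q^0,q^1)$ into $M=\lceil\sqrt\theta K\rceil$ equal half-open intervals, and let $w_k$ be the infimum of $w$ on the $k$th. Their images under $P^*$ are price intervals $[p^k,p^{k+1})$. We call the time interval $[t_{p^k},t_{p^{k+1}}]$ *window $k$*.

In a window, $H_i(p)$ varies by at most $d=\theta(n-1)\bar q/M=O(\sqrt\theta/K)$. In window $k$, define positions

$$z_i(t)=q_i(t)+H_i(p^k).$$

We have $y_i-y_j=q_j+H_j(p)-q_i-H_i(p)$ and $y_j\ge0$. Hence, throughout the window,

$$y_i\ge\max_jz_j-z_i-2d. \tag{5.2}$$

Regard the quantities offered at one price as a round. While $p$ is constant, $y_i-b_i$ is constant. Apply (5.2) at the start of the round, and use the identity (3.3). We find that the round contributes to $\sum_i\int y_i\,dq_i$ at least its cost (4.1), less $2d$ times its total quantity.

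Let $N_k$ be the number of steps in window $k$. Let $D_k$ be the positive part of its smallest final position minus its largest initial position. Lemma 4.1 gives

$$\sum_i\int_Iw(S(p))\,y_i\,dq_i\ge\gamma_nn^2\sum_k\frac{w_kD_k^2}{N_k}-O(\sqrt\theta/K). \tag{5.3}$$

Windows with $N_k=0$ have $D_k=0$ and are omitted from the sum.

*Step 3: the generators advance together.* In window $k$, let $X_{ik}$ be the increase of $z_i$, let $E_k$ be the increase of $\max_jz_j$, and let $h_{ik}$ be the final value of $\max_jz_j-z_i$. Positions change by at most $d$ when we pass from one window to the next. Lemma 3.3 therefore gives

$$\sum_kX_{ik}=q^1-q^0+o(1),\qquad \sum_kE_k=q^1-q^0+O(\theta)+o(1).$$

Put $\lambda=\theta^{-1/4}/K$, so that $2d<\lambda/2$ for small $\theta$. Let $Z_{ik}$ be the $dq_i$-measure of the times in window $k$ at which $y_i>\lambda/2$. By (5.1) and Markov's inequality, $\sum_kZ_{ik}=O(\theta^{1/4})$.

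By (5.2), $y_i>\lambda/2$ whenever $z_i$ is more than $\lambda$ below the largest initial position of the window. The distance that $z_i$ travels above that position is $(E_k-h_{ik})^+$. Hence $X_{ik}\le Z_{ik}+\lambda+(E_k-h_{ik})^+$, or equivalently

$$\min(E_k,h_{ik})\le E_k-X_{ik}+Z_{ik}+\lambda.$$

Now $D_k=(E_k-\max_ih_{ik})^+\ge E_k-\sum_i\min(E_k,h_{ik})$, and $M\lambda=O(\theta^{1/4})$. Summing over the windows gives

$$\sum_kD_k\ge q^1-q^0-O(\theta^{1/4})-o(1).$$

Also $D_k\le X_{1k}$, and $w_k=w(q_1(t))+o(1)$ uniformly in window $k$. Consequently

$$\sum_k\sqrt{w_k}\,D_k\ge\int_{q^0}^{q^1}\sqrt{w(q)}\,dq-O(\theta^{1/4})-o(1). \tag{5.4}$$

*Step 4: conclusion.* If $Q>0$, apply the reflected argument to a compact subinterval of $(0,Q)$. The two deviations use disjoint price intervals, so the gains in (5.1) add. Over all windows, $\sum_kN_k\le nK$. The Cauchy–Schwarz inequality gives

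$$\sum_k\frac{w_kD_k^2}{N_k}\ge\frac1{nK}\Big(\sum_k\sqrt{w_k}\,D_k\Big)^2.$$

Combine this with (5.1), (5.3), and (5.4). Let $K\to\infty$, then let $\theta\to0$, and finally let the quantity intervals exhaust $(0,Q)$ and $(Q,\bar q)$. This proves the first statement.

For the second, use the other bound of Lemma 4.1 in (5.3), noting that there are now at most $K$ rounds in all. ∎

## 6. Construction of ε-equilibria.

To attain the lower bound, we let the generators follow a nearly optimal schedule. Each step is priced as high as possible, subject to no generator facing a rivals' curve that lies above its equilibrium position. Below the contract quantity we use the reflected construction.

THEOREM 6.1. *Suppose that Assumptions 2.1 and 2.2 hold and the generators are identical. There are $K$-step profiles without tied prices in which no generator can gain more than $(\gamma_n\Lambda^2+o(1))/K$ by changing to an offer of any shape. Consequently*

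$$\lim_{K\to\infty}K\varepsilon^*(K)=\gamma_n\Lambda^2.$$

*Proof.* Fix $\zeta>0$. Choose a periodic $g\ge0$ with $\langle g_k\rangle=1$ and $\langle A_kB_k\rangle\le n^2(\gamma_n+\zeta)$. We may take its period coprime to $n$. Indeed, repeating a period $jn$ times, appending a zero, and renormalizing changes $\langle A_kB_k\rangle$ by $O(1/j)$. Put

$$\Lambda_\zeta=\int_0^{\bar q}\sqrt{w+\zeta}\,dq,\qquad \nu=\sqrt{w+\zeta}/\Lambda_\zeta.$$

As in the theory of quantization [7], $\nu$ will be the density of the steps.

*Step 1: the offers.* Let $z_k=Q$ for $k\le0$. For $k\ge1$, define $z_k$ by

$$\int_Q^{z_k}\nu(q)\,dq=\min\Big\{\frac{g_1+\dots+g_k}{nK},\ \int_Q^{\bar q}\nu(q)\,dq\Big\}.$$

For each $k\ge1$ with $z_{k-n}<\bar q$, generator $k\bmod n$ offers its units between $z_{k-n}$ and $z_k$ at the price

$$p^k=P^*\Big(\frac{z_{k-n}+\dots+z_{k-2}}{n-1}\Big). \tag{6.1}$$

Use the reflected construction below $Q$. Each generator has at most $K+O(1)$ steps. Replacing $K$ by $K$ minus a constant meets the step limit without affecting the asymptotic bound.

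We estimate $\bar\rho_i$ in (2.2) for the path on which the steps are dispatched in the order of their indices. This is enough, because all prices lie strictly between $0$ and $p_M$. An arbitrarily small perturbation makes them strictly increasing in that order, and $\bar\rho_i$ is continuous in the path.

This path passes through $(C'(Q),Q,\dots,Q)$ at some time $t_*$. By reflection it suffices to consider units $q>Q$. For these, $W_i(q,\cdot)$ is nondecreasing on $[0,t_*]$, so only times $t\ge t_*$ matter.

*Step 2: comparison with smooth rivals.* Let $p^*(b)=P^*(b/(n-1))$ for $b\ge(n-1)Q$, and let $p^*(b)=C'(Q)$ for smaller $b$. Put

$$e(t)=p^*(b_i(t))-p(t),\qquad h=n\max_k(z_k-z_{k-n-1})=O(1/K).$$

Just before step $k$, the generators have supplied $z_{k-n},\dots,z_{k-1}$. Thus (6.1) says that $p^k=p^*(\min_jb_j)$ at that time. It follows that

$$0\le e(t)\le p^*(b_i(t))-p^*(b_i(t)-h)\qquad(t\ge t_*). \tag{6.2}$$

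Substitute $p=p^*(b_i)-e$ in (2.1) and integrate by parts. This gives

$$W_i(q,t)-W_i(q,t_*)=W^*(q,b_i(t))-(q-Q)f(q+b_i(t))e(t)+J(q,b_i(t)). \tag{6.3}$$

Here $W^*$ is the integral (2.1) taken along the curve $p^*$ from $b=(n-1)Q$, and

$$J(q,b_i(t))=\int_{t_*}^t\big[f(q+b_i)+(q-Q)f'(q+b_i)\big]e\,db_i.$$

With $r=b/(n-1)$, (3.5) gives

$$\partial_bW^*(q,b)=f(q+b)\Big[(q-r)\frac{m(r)}{r-Q}+C'(q)-C'(r)\Big]. \tag{6.4}$$

This has the sign of $q-r$, so $W^*(q,\cdot)$ has its unique maximum at $b^*=(n-1)q$. Also, integrating (6.2) shows that for $b'<b$,

$$|J(q,b)-J(q,b')|\le O(h)\,\big[p^*(b)-p^*(b'-h)\big]. \tag{6.5}$$

*Step 3: the regret on one unit.* Let $b_q$ and $e_q$ be the values of $b_i$ and $e$ when unit $q$ is dispatched. Then $|b_q-b^*|\le h$. By (6.3) and $e\ge0$, the integrand of (2.2) is at most $T_1+T_2+T_3$, where

$$\begin{aligned}
T_1&=(q-Q)f(q+b_q)e_q,\\
T_2&=W^*(q,b^*)-W^*(q,b_q),\\
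T_3&=\max_b\big[W^*(q,b)-W^*(q,b^*)+J(q,b)-J(q,b_q)\big].
\end{aligned}$$

All three tend to zero uniformly, so the units with $q-Q<2h$ contribute $o(1/K)$. For the other units, (3.5), (6.2), (6.4), and (6.5) show that all three are uniformly $O(1/K)$.

Now fix $q>Q$. By (6.4), $T_2=o(1/K)$. Since $J\to0$ uniformly, the maximizer in $T_3$ tends to $b^*$, and so (6.5) gives $T_3\le o(1/K)$. If $q$ lies in step $k$, then $e_q=p^*(b_q)-p^*(b_q-(z_{k-1}-z_{k-n}))$. By (3.5),

$$T_1=(z_{k-1}-z_{k-n})(w(q)+o(1)).$$

By bounded convergence, the units above $Q$ contribute to $\bar\rho_i$ at most

$$\sum_{k\equiv i\ (\mathrm{mod}\ n)}w(z_k)(z_k-z_{k-n})(z_{k-1}-z_{k-n})+o(1/K).$$

*Step 4: summation.* Apart from a bounded number of steps at the ends, the product of the two differences in this sum is

$$\frac{A_{k-n+1}B_{k-n+1}+o(1)}{(nK\nu(z_k))^2}.$$

Because the period of $g$ is coprime to $n$, the indices of generator $i$ cycle through all its residues. The steps of generator $i$ have asymptotic density $K\nu(q)$. The contribution is therefore at most

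$$\frac{\gamma_n+\zeta}{K}\int_Q^{\bar q}\frac w\nu\,dq+o(1/K).$$

Adding the units below $Q$ gives $K\bar\rho_i\le(\gamma_n+\zeta)\Lambda_\zeta^2+o(1)$. Letting $\zeta\to0$ sufficiently slowly proves the first statement. Theorem 5.1 then gives the limit. ∎

Theorem 5.1 bounds the average regret, not just the largest. This has a consequence for the adjustment process suggested in [6]. Exact best replies need not exist, so we fix tolerances $\delta_K>0$ with $K\delta_K\to0$. In the *best reply process with threshold* ε, some generator whose regret exceeds ε changes to a $K$-step offer at which its regret is at most $\delta_K$. This is repeated until no such generator remains.

COROLLARY 6.2. *Under the hypotheses of Theorem 6.1, let $\varepsilon=c/K$, where*

$$\gamma_n\Lambda^2<c<\frac n{n-1}\gamma_n\Lambda^2.$$

*For all large $K$, a $K$-step ε-equilibrium exists, but the best reply process never stops unless it starts at one. This holds for every order of moves.*

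*Proof.* Existence follows from Theorem 6.1. If the process stops after a move, the last mover has regret at most $\delta_K$, so $K\sum_i\rho_i\le(n-1)c+K\delta_K$. By Theorem 5.1, this is possible for only finitely many $K$. ∎

## 7. An example.

Suppose that each generator has unit capacity and constant marginal cost $c_0>0$. Let $p_M=c_0+1$, and let demand be uniform on $[0,n]$. Without contracts, $P^*(q)=c_0+q^{n-1}$, each generator earns $1/(n+1)$ in the smooth equilibrium, and

$$\Lambda^2=\frac4{n(n+1)^2}.$$

For a duopoly, Theorem 6.1 gives

$$\varepsilon^*(K)\sim\frac1{9K},$$

which is a fraction $1/(3K)$ of equilibrium profit. Corollary 6.2 applies to thresholds $c/K$ with $1/9<c<2/9$.

For comparison, suppose that the rival offers the smooth curve $P^*$. By (2.1), pricing unit $q$ at $c_0+b$, with $0\le b\le1$, loses $(q-b)^2/4$. Using $K$ equal steps priced at their midpoints therefore loses only $1/(48K^2)$. With ten steps this is about 0.06% of profit, while the leading term of $\varepsilon^*(K)$ is about 3.3%.

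For three generators, $\Lambda^2=1/12$ and $25/39\le\gamma_3\le65/99$. The pattern in Theorem 4.2 is $g=(5,0,3,3,0)$. The generators take turns, and consecutive steps have sizes locally proportional to

$$8,\ 6,\ 6,\ 8,\ 5,\ 8,\ 6,\ 6,\ 8,\ 5,\ \dots$$

If the three generators all used the same $K$ prices, the constant would be at least $1$.

Finally, give each generator a contract for $Q$. Then

$$\Lambda=\frac{2\,(1-Q+Q\sqrt{c_0})}{(n+1)\sqrt n}.$$

Contracts reduce $\Lambda$ when marginal cost is nearer to the price floor than to the cap. They never change the order $1/K$, because below the contract quantity overcutting takes the place of undercutting.

## 8. Discussion.

The ε-optimal offers of Anderson and Xu can be made as accurate as desired for one generator. For identical generators satisfying our assumptions, (1.1) gives the asymptotic limit on achieving this for all of them simultaneously with $K$ steps each. No sharing rule satisfying Assumption 2.2 changes the constant.

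The placement of prices does matter. If all generators use the same $K$ prices, then by Theorems 4.2 and 5.1 the smallest ε is asymptotically larger by a factor of at least $n/2$. This is consistent with the exact equilibria in [9], where deviations are also confined to the price grid.

Several questions remain open. We conjecture, but have not proved, that the upper bound in (4.3) is exact. For generators that are not identical, we have proved only a lower bound, and only without contracts. We have not treated elastic demand, or demand confined to part of the capacity range. Lastly, Corollary 6.2 concerns generators that make nearly the best available change. It leaves open whether an ε-equilibrium in that range can be reached by generators that deliberately take only part of the gain available to them.
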